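\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\setcitestyle{authoryear}

\title{Impartial and unanimous approval-based committee rules let coalitions almost double their utility in large elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-winner approval-based voting, $n$ agents elect $k$ out of $m$ alternatives, and the utility of an agent is the number of winners she approves. Exact resistance to coalitions is known to conflict with very basic requirements. We ask how closely it can be approximated. Call a rule impartial if renaming the agents and the alternatives changes no agent's utility by more than $k/n$. We prove that, for every $\alpha<2$ and sufficiently many agents and alternatives, every impartial and unanimous rule admits a manipulation that multiplies the utility of \emph{every} member of a coalition by more than $\alpha$. This holds for deterministic and randomized rules when $k\geq n$, and for every $k$ when the rule is anonymous and neutral. Neither proportionality nor Pareto-efficiency is assumed, and it suffices that a unanimous electorate obtains a constant fraction of the seats. The factor $2$ is best possible. We also show that, in large elections, every Pareto-efficient rule, impartial or not, admits a manipulation that hurts no member of the coalition and multiplies their utilities by almost $2$ on average. The results have consequences for budget division, participatory budgeting, and approximate mechanism design without money.
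\end{abstract}

\section{Introduction}
In an \emph{approval election}, each voter submits the set of candidates she finds acceptable. The format is widely used for filling a committee of a fixed size $k$, and the same model describes the selection of public projects of equal cost. A voter is usually taken to care about the number of her approved candidates that are elected.

Individual incentives pose no difficulty here. The \emph{minisum} rule, which elects the $k$ candidates with the most approvals, is strategyproof. Coalitions are a different matter. \citet{CLMP24} proved that no deterministic unanimous rule is \emph{strongly group-strategyproof} (strongly GSP) when there are enough voters and $k+2$ or more candidates. That is, some coalition can help one of its members without hurting any other. A rule is \emph{weakly GSP} if no coalition can help all its members at once. Dictatorships meet this weaker requirement \citep{CKM10}, but they are of little use in an election.

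An impossibility of this kind does not say how much is at stake. For minisum, the answer is a great deal. Suppose that $n$ voters approve pairwise disjoint committees and that ties are broken uniformly at random, so that each voter expects $k/n$ seats. If two of them report the union of their ballots, each of the two expects $k/2$ seats. A better rule might conceivably limit the gain of every coalition to one percent, and then the impossibility would have little practical force. We show that no unanimous rule that treats voters and candidates even-handedly comes close to this, and we determine the best guarantee that such a rule can offer in large elections.

\subsection{Our Results}
We call a rule \emph{impartial} if renaming the voters and the candidates changes no voter's utility by more than $k/n$. All anonymous and neutral randomized rules are impartial, and the tolerance leaves room for the tie-breaking that deterministic rules need.

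Our main result, Theorem~\ref{thm:main}, is in Section~\ref{sec:impossibility}. Fix $\alpha<2$ and $\varepsilon>0$, and consider elections with enough voters and candidates. Take any impartial rule that gives a unanimous electorate at least $\varepsilon k$ of the $k$ candidates it asks for. Then some coalition can raise the utility of each of its members from $u_i$ to more than $\alpha u_i+k/n$. The theorem requires either that $k\geq n$, or that candidates with the same supporters are elected with the same probability. The factor cannot be improved. Maximizing Nash welfare over lotteries attains $2$ for every $k$, and a deterministic impartial rule attains $2$, with additive term $k/n$, for $k\geq 16n^4$.

The theorem assumes no representation axiom, so it covers majoritarian rules as well as proportional ones. This is also the main difficulty, because a deviating group has no entitlement to start from. Our proof is an amplification argument. If coalitions gain less than a factor of $2$, then any way of voting that earns a group a certain number of seats per member can be converted into another one that earns more by a constant factor. Iterating leads to a contradiction.

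Impartiality cannot simply be removed, because of dictatorships. It becomes unnecessary for Pareto-efficient rules if, as in strong group-strategyproofness, indifferent voters may join the coalition. Theorem~\ref{thm:strong} shows that, in large elections, every such rule admits a manipulation that hurts no member and has an average gain factor of almost $2$. This constant is optimal too. Section~\ref{sec:implications} presents consequences for budget division, for participatory budgeting with ballots that respect the budget, and for the approximation of social objectives.

\subsection{Further Related Work}
The book of \citet{LS23} surveys approval-based committee elections. For randomized single-winner rules with approval ballots, exact group-strategyproofness is incompatible with anonymity, neutrality and ex post efficiency \citep{BMS05,ABBB18}.

Measuring manipulations by their multiplicative gain goes back to work on markets \citep{CDZ11}. Two recent papers are closest to ours. \citet{HTYZ25} define the group incentive ratio, which is the measure that we use, and show that it equals $2$ for maximum Nash welfare in the division of private goods. \citet{ALV26} show that a single voter gains at most a factor of $2$ under the Nash rule in approval-based budget division, and that this is optimal subject to certain fairness and efficiency properties. Our upper bound is the counterpart of these results for committees, and we include it to show tightness. The contribution of this paper lies in the lower bounds. Theorem~\ref{thm:main} has no analogue for single voters, since minisum with random tie-breaking is impartial, unanimous and strategyproof.

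The manipulation at the heart of our proof is a group version of free-riding, that is, of withholding support from candidates that others will elect anyway. \citet{P18} used individual free-riding to show that proportional rules are not strategyproof. A factor of $2$ also appears in the work of \citet{PS20} on the approximate core. There, each coalition is granted a proportional number of seats by definition, and ballots are not misreported.

\section{Definitions}
There is a set $N$ of $n$ voters, or \emph{agents}, and a set $A$ of $m$ candidates, or \emph{alternatives}. A \emph{profile} $P=(P_1,\dots,P_n)$ lists a ballot $P_i\subseteq A$ for each agent. A \emph{committee} is a set of $k\geq 1$ alternatives. A \emph{rule} $R$ maps every profile to a probability distribution over committees; deterministic rules are a special case. For $X\subseteq A$, we write $R(P)[X]$ for the expected number of winners in $X$. The \emph{utility} of agent $i$ at $P$ is $R(P)[P_i]$. The Hamming distance between $P_i$ and a committee $W$ is $|P_i|+k-2|P_i\cap W|$, so these are the same preferences as in \citet{CLMP24}. All gain factors in this paper refer to utilities. We write $[t]=\{1,\dots,t\}$.

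\subsection{Resistance to manipulation}
A \emph{manipulation} is a triple $(P,S,Q)$, where $S$ is a nonempty coalition and the profiles $P$ (the truth) and $Q$ (the reports) agree outside $S$. We denote the true utilities before and after it by
\[
u_i=R(P)[P_i] \qquad\text{and}\qquad u_i'=R(Q)[P_i].
\]

\begin{definition}
For $\alpha\geq 1$ and $\beta\geq 0$, a rule is \emph{$(\alpha,\beta)$-GSP} if, in every manipulation $(P,S,Q)$, some agent $i\in S$ has $u_i'\leq \alpha u_i+\beta$.
\end{definition}

Thus, $(1,0)$-GSP means weakly GSP. We also define the \emph{$\beta$-gain} of agent $i$ as $(u_i'+\beta)/(u_i+\beta)$, with the conventions $0/0=1$ and $a/0=\infty$ for $a>0$. A rule is strongly GSP exactly when every manipulation that hurts no member of the coalition has average $0$-gain equal to $1$ over the coalition.

\subsection{Other properties}
Two profiles $P$ and $Q$ are \emph{isomorphic} if there are permutations $\pi$ of $N$ and $\sigma$ of $A$ with $Q_{\pi(i)}=\sigma(P_i)$ for all $i$. A rule is \emph{anonymous and neutral} if $R(Q)$ is then always the image of $R(P)$ under $\sigma$. We need only an approximate version for utilities.

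\begin{definition}
A rule $R$ is \emph{impartial} if, for all $P$, $Q$, $\pi$ and $\sigma$ as above and every agent $i$,
\[
\bigl|R(Q)[Q_{\pi(i)}]-R(P)[P_i]\bigr|\leq k/n.
\]
\end{definition}

Alternatives that are approved by exactly the same agents in a profile are \emph{clones}. A rule \emph{treats clones equally} if it always elects clones with the same probability. An anonymous and neutral rule is impartial and treats clones equally.

\begin{definition}
For $0<\varepsilon\leq 1$, a rule $R$ is \emph{$\varepsilon$-unanimous} if $R(W,\dots,W)[W]\geq\varepsilon k$ for every committee $W$. It is \emph{unanimous} if this holds for $\varepsilon=1$.
\end{definition}

Finally, a rule is \emph{Pareto-efficient} if it never gives positive probability to a committee that another committee improves for some agent and worsens for none.

\section{Our Impossibility Results}
\label{sec:impossibility}
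We first record what can be achieved. The \emph{Nash rule} selects a distribution over committees that maximizes the product of the utilities of the agents with nonempty ballots. Among the maximizers, which form a compact convex set, it takes the one of maximum entropy. It is anonymous and neutral. For $\beta>0$, the deterministic rule $T_\beta$ selects, with arbitrary tie-breaking, a committee $W$ that maximizes
\[
\sum_{i\in N}\ \sum_{j=1}^{|P_i\cap W|}\frac{1}{j+\beta}.
\]
These variants of proportional approval voting were also studied by \citet{SG26}, for a different notion of manipulation. Both the Nash rule and $T_\beta$ are unanimous and Pareto-efficient.

\begin{theorem}[cf.\ \citealp{HTYZ25,ALV26}]\label{thm:upper}
\begin{enumerate}
\item[(a)] Under the Nash rule, the average $0$-gain of a manipulating coalition is at most $2$. In particular, the rule is $(2,0)$-GSP.
\item[(b)] Under $T_\beta$, the average $\beta$-gain of a manipulating coalition $S$ is at most $2+2n/(\beta|S|)$. If $\beta=8n^3$ and $k\geq 16n^4$, then $T_\beta$ is impartial and $(2,k/n)$-GSP.
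\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=\Delta=0$ for the Nash rule and $\Delta=n/\beta$ for $T_\beta$. We claim that every profile $P$ and every committee $Z$ satisfy
\begin{equation}\label{eq:pf}
\sum_{i\in N}\frac{|P_i\cap Z|+\beta}{R(P)[P_i]+\beta}\leq n+\Delta .
\end{equation}
For the Nash rule, this is the standard first-order condition \citep[see][]{FGM16}. All agents with nonempty ballots have positive utility, and the derivative of the logarithm of the product in the direction of $Z$ is nonpositive.

For $T_\beta$, let $W$ be any optimal committee. Put $U_i=|P_i\cap W|+\beta$, $e_i=|P_i\cap (W\setminus Z)|$ and $f_i=|P_i\cap (Z\setminus W)|$. Replacing $a\in W\setminus Z$ by $a'\in Z\setminus W$ changes the objective by at least $\sum_{i:a'\in P_i}1/(U_i+1)-\sum_{i:a\in P_i}1/U_i$, and this must be nonpositive. Summing over a perfect matching between $W\setminus Z$ and $Z\setminus W$ gives $\sum_i f_i/(U_i+1)\leq\sum_i e_i/U_i\leq n$. Hence,
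\[
\sum_i \frac{f_i}{U_i}\leq\Bigl(1+\frac1\beta\Bigr)\sum_i\frac{e_i}{U_i}\leq \sum_i\frac{e_i}{U_i}+\frac n\beta,
\]
which is \eqref{eq:pf}.

By linearity, \eqref{eq:pf} extends to random committees $Z$. Consider a manipulation $(P,S,Q)$ and let $r_i$ be the $\beta$-gain of agent $i\in N$. Applying \eqref{eq:pf} at $P$ with $Z\sim R(Q)$ gives $\sum_{i\in N}r_i\leq n+\Delta$. Applying it at $Q$ with $Z\sim R(P)$ and dropping the terms of $S$ gives $\sum_{i\notin S}1/r_i\leq n+\Delta$. Since $r+1/r\geq 2$, the two inequalities together yield $\sum_{i\in S}r_i\leq 2|S|+2\Delta$. This proves both bounds on the average gain.

Now let $\beta=8n^3$ and $k\geq 16n^4$, so that $\beta\leq k/(2n)$. Some member of $S$ has $r_i\leq 2+1/(4n^2)$, and therefore
\[
u_i'\leq 2u_i+\beta+\frac{k+\beta}{4n^2}\leq 2u_i+\frac kn .
\]
Renaming maps optimal committees to optimal committees. For impartiality, it thus suffices to compare two optimal committees of one profile, with shifted utilities $U_i$ and $U_i'$. Adding \eqref{eq:pf} in both directions gives $\sum_i (U_i-U_i')^2/(U_iU_i')\leq 2n/\beta=1/(4n^2)$. Hence, $|U_i-U_i'|\leq (k+\beta)/(2n)\leq k/n$.
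\end{proof}

Our main result says that an impartial rule can go below $2$ only by all but ignoring a unanimous electorate.

\begin{theorem}\label{thm:main}
For every $\alpha\in[1,2)$ and $\varepsilon\in(0,1]$, there is a constant $K$ such that the following holds whenever $n\geq K$ and $m\geq K\max\{n,k\}$. Let $R$ be an impartial and $\varepsilon$-unanimous rule, and suppose that $k\geq n$ or that $R$ treats clones equally. Then $R$ is not $(\alpha,k/n)$-GSP.

If $k\geq n$, this remains true when true and reported ballots are restricted to at most $k$ alternatives.
\end{theorem}

Here is an outline of the proof. We work with profiles that split into small groups with disjoint interests. Almost all agents belong to groups of one kind, called \emph{clubs}. Their presence has two effects. The other groups cannot get more than a constant multiple of their proportional share of the seats, since clubs could imitate them. In the other direction, many clubs get a constant fraction of their proportional share on a small set of alternatives. The other groups that matter are \emph{grids}, which come in levels. A slice of a grid can leave, imitate groups of the previous level, and still enjoy the seats won by those who stay. To keep the resulting gain below $2$, the rule must give each level more seats per agent than the previous one, by a constant factor. After enough levels, this violates the upper bound.

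\subsection{The construction}
Fix $\alpha$ and $\varepsilon$. All constants in this paragraph depend only on them. Let $g=\lceil 128/\varepsilon\rceil$ and $C=4g+4$. Choose an integer $q\geq 4$ such that
\[
\theta=\Bigl(1-\frac1q\Bigr)\sum_{t=1}^{q}\gamma^t>1,\qquad\text{where}\quad \gamma=\frac{(1-1/q)^2}{\alpha}.
\]
Every large $q$ works, because $\alpha<2$ implies that some finite sum $\sum_{t=1}^{T}\alpha^{-t}$ exceeds $1$. Put $L=2q$, and choose an integer $s^*$ with $\theta^{s^*}>gqLC$. For $0\leq s\leq s^*$, define
\[
h_s=g\bigl(q(q-1)\bigr)^{qs},\qquad H=h_{s^*},\qquad b_s=(qLC\cdot H!)^s,\qquad B=b_{s^*}.
\]
The constant of the theorem is $K=g(HLB+2gC)$.

Let $n$, $m$, $k$ and $R$ be as in the theorem. We measure sets of alternatives in \emph{units} of $w=\lceil gk/(4n)\rceil$ alternatives.

\begin{definition}[Components]\label{def:components}
A \emph{component} of a profile is a set of agents whose approved alternatives are approved by nobody else, and whose ballots have one of the following forms. In each form, the listed sets are pairwise disjoint.
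\begin{itemize}
\item A \emph{club} has $g$ agents. Each approves the club's \emph{common set} of one unit, together with her own \emph{private set} of $B$ units.
\item A \emph{loner} is one agent who approves $C$ units.
\item A \emph{grid} $G(s,j)$, for $1\leq s\leq s^*$ and $q\leq j\leq L$, has $h_{s-1}$ agents in each \emph{cell} $z\in[q-1]^j\times[q]^{L-j}$. For each coordinate $\ell\in[L]$ and each possible value $a$ of that coordinate, there is a \emph{bundle} $Y_{\ell,a}$ of $b_s$ units. The agents of cell $z$ approve $Y_{1,z_1}\cup\dots\cup Y_{L,z_L}$.
\end{itemize}
A profile is \emph{admissible} if it consists of components, has exactly $g+(n\bmod g)$ loners, and has at most $H$ agents in grids.
\end{definition}

Loners serve only to absorb the remainder of $n$ modulo $g$. The grid $G(s,j)$ has
\[
n_{s,j}=h_{s-1}(q-1)^jq^{L-j}
\]
agents, and $n_{s,j}\leq n_{s,q}=h_s\leq H$. This number is a multiple of $g$, so every grid occurs in some admissible profile. Moreover, $n_{s,j}$ divides $b_s$, and $b_s\geq Cn_{s,j}$.

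\begin{example}
Imagine a rule that gives every component its proportional number of seats and spreads the seats of a grid evenly over its bundles. Suppose that a grid $G(s,j-1)$ receives $M$ seats. Each of its agents approves about a $1/q$ fraction of the bundles and has utility about $M/q$. The agents with $z_j=q$ form a $1/q$ fraction of the grid. If they leave and form components inside $Y_{j,q}$, they win $M/q$ seats there. The remaining agents form a grid $G(s,j)$ and keep electing alternatives from the other bundles, which is worth about $M/q$ more to each agent who left. The proof below shows that, at some level, every rule must allow a gain of this kind.
\end{example}

The choice of $K$ guarantees the following facts.
\begin{enumerate}
\item[(F1)] In an admissible profile, at most $H+2g\leq n/2$ agents are outside clubs. Also, $H\leq n/(4g)$ and $\varepsilon n\geq 2$.
\item[(F2)] In an admissible profile, the common sets, the bundles and the loners' ballots together consist of at most $n/g+HLB+2gC\leq 2n/g$ units.
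\item[(F3)] Every ballot in a component has at most $LB$ units. Since $nw\leq (g/2)\max\{n,k\}$, a profile made of components uses at most $m/2$ alternatives. Thus, there are always enough unapproved, or \emph{fresh}, alternatives to rebuild any of its components.
\item[(F4)] If $k\geq n$, then $w\leq gk/(2n)$. In this case, every ballot in a component, and every set of at most $2n/g$ units, has at most $k$ alternatives.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
Assume, for a contradiction, that $R$ is $(\alpha,k/n)$-GSP. It is convenient to rescale. The \emph{share} of a set $X$ at a profile $P$ is $x_P(X)=\frac nk R(P)[X]$, so that $x_P(A)=n$. The \emph{payoff} of agent $i$ at $P$ is $x_P(P_i)$. Our assumption says that every manipulation $(P,S,Q)$ has an agent $i\in S$ with
\begin{equation}\label{eq:gsp}
x_Q(P_i)\leq\alpha\, x_P(P_i)+1 .
\end{equation}
Impartiality says that corresponding agents in isomorphic profiles have payoffs that differ by at most $1$. In a profile made of components, any club member can be mapped to any other club member by an automorphism. The same holds for any two loners. It also holds for any two agents of the same grid, by permuting the values of each coordinate and the agents within a cell.

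The next lemma is where the hypothesis on $k$ or on clones enters.

\begin{lemma}\label{lem:split}
Let $Y$ be a set of clones in a profile $Q$, and let $t$ divide $|Y|$. Then $Y$ can be partitioned into $t$ sets of equal size, each of share at least $x_Q(Y)/t-1$ at $Q$.
\end{lemma}

\begin{proof}
If $R$ treats clones equally, any partition into sets of equal size works. If $k\geq n$, every alternative has share at most $1$. Sort $Y$ by nonincreasing share and deal its elements cyclically into $t$ sets. The shares of these sets are nonincreasing, and the first exceeds the last by at most the share of the first element. Hence, all are within $1$ of their average.
\end{proof}

We now bound what grids and loners can receive.

\begin{lemma}\label{lem:ceiling}
In an admissible profile, every bundle of a grid $G(s,j)$ has share at most $Cn_{s,j}$, and every loner has payoff at most $C$.
\end{lemma}

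\begin{proof}
Consider first any profile made of components in which at least $n/2$ agents are in clubs. It has at least $n/(2g)$ clubs, so the alternatives of some club have total share at most $2g$. By impartiality, every club member has payoff at most $2g+1$.

Let $Q$ be admissible, and let $Y$ be a bundle of a grid with agent set $S$. Using Lemma~\ref{lem:split}, partition $Y$ into sets $Z_i$, for $i\in S$, with $x_Q(Z_i)\geq x_Q(Y)/|S|-1$. Obtain $P$ from $Q$ by arranging the agents of $S$ into clubs, in such a way that the private set of $i$ contains $Z_i$ and all other alternatives of these clubs are fresh. By (F1), the previous paragraph applies to $P$. Inequality~\eqref{eq:gsp} for the manipulation $(P,S,Q)$ gives an agent $i\in S$ with
\[
x_Q(Y)/|S|-1\leq x_Q(P_i)\leq 2(2g+1)+1=C-1 .
\]
This proves the first claim.

For the second, let $S$ consist of $g$ loners of $Q$. Obtain $P$ by turning them into one club whose private sets contain their ballots in $Q$. As before, \eqref{eq:gsp} shows that one of them has payoff at most $C-1$ at $Q$. By impartiality, every loner has payoff at most $C$.
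\end{proof}

Next, we use $\varepsilon$-unanimity to obtain a first lower bound.

\begin{lemma}\label{lem:floor}
In an admissible profile, at least $H$ clubs have a common set of share at least $1$.
\end{lemma}

\begin{proof}
Let $P$ be admissible, and let $t\leq 2n/g$ be the number of units counted in (F2). We first find a profile $Q$ and $t$ disjoint sets of $w$ alternatives, each of share at least $15$ at $Q$.

If $tw\leq k$, let $Q=(W,\dots,W)$ for a committee $W$. Then $x_Q(W)\geq\varepsilon n$, so the $tw$ alternatives of $W$ with the highest shares have total share at least $\varepsilon n\, tw/k$. Lemma~\ref{lem:split} splits them into $t$ sets of size $w$, each of share at least $\varepsilon nw/k-1\geq \varepsilon g/4-1\geq 15$.

If $tw>k$, let $Q=(Y,\dots,Y)$ for a set $Y$ of $tw$ alternatives. At $Q$, all agents could instead report the same committee inside $Y$. By \eqref{eq:gsp}, we get $\varepsilon n\leq 2x_Q(Y)+1$, and so $x_Q(Y)\geq\varepsilon n/4$. Lemma~\ref{lem:split} splits $Y$ into $t$ sets of size $w$, each of share at least $\varepsilon n/(4t)-1\geq\varepsilon g/8-1\geq 15$.

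Rename the alternatives of $P$ so that every common set, bundle and loner's ballot becomes a union of these $t$ sets. Call the resulting admissible profile $\tilde P$, and consider the manipulation $(\tilde P,N,Q)$. By Lemma~\ref{lem:ceiling}, an agent of a grid $G(s,j)$ has payoff at most $LCn_{s,j}$ at $\tilde P$, whereas her ballot has share at least $15Lb_s\geq 15LCn_{s,j}$ at $Q$. A loner has payoff at most $C$, whereas her ballot has share at least $15C$ at $Q$. None of these agents satisfies \eqref{eq:gsp}, so a club member does. Her common set has share at least $15$ at $Q$, so her payoff at $\tilde P$ is at least $7$. By impartiality, every club member has payoff at least $6$ at $P$.

The profile $P$ has at least $n/(2g)$ clubs, and fewer than $n/(4g)$ of them have alternatives of total share above $4g$. This leaves at least $n/(4g)\geq H$ clubs. Each of them has a member whose private set has share at most $4$, and hence its common set has share at least $2$.
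\end{proof}

We come to the amplification step. A \emph{level-$0$ component} is a club, and its \emph{target} is its common set. For $s\geq 1$, a \emph{level-$s$ component} is a grid $G(s,q)$, and its target is the union of its bundles. In both cases, a level-$s$ component has $h_s$ agents and a target of at most $qLb_s$ units.

\begin{lemma}\label{lem:amplify}
Let $1\leq s\leq s^*$. In every admissible profile, the target of every level-$s$ component has share at least $\theta^s h_s/g$.
\end{lemma}

\begin{proof}
We use induction on $s$. Fix $s$ and put $\lambda=\theta^{s-1}/g$, so that $\lambda h_{s-1}\geq 1$. For $q\leq j\leq L$, let $p_j$ be the minimum payoff of an agent of a grid $G(s,j)$, over all admissible profiles. For $q<j\leq L$, let $c_j=(q-1)^{j-1}q^{L-j}$ be the number of cells of $G(s,j-1)$ with $z_j=q$. Note that $c_j\leq H$ and
\begin{equation}\label{eq:sizes}
c_jh_{s-1}=n_{s,j-1}-n_{s,j}=n_{s,j-1}/q .
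\end{equation}
We claim that
\begin{equation}\label{eq:step}
\alpha\, p_{j-1}+3\ \geq\ \lambda c_jh_{s-1}+\Bigl(1-\frac1q\Bigr)p_j .
\end{equation}
To prove the claim, we first fix the reported profile and then choose the true profile according to its outcome.

\emph{The reported profile.} Let $P$ be an admissible profile in which an agent of a grid $G(s,j-1)$ has payoff $p_{j-1}$. Obtain $Q$ by replacing this grid with one grid $G(s,j)$ and $c_j$ level-$(s-1)$ components. This is possible by \eqref{eq:sizes}. The number of agents in grids does not increase, so $Q$ is admissible.

\emph{The coalition.} In $Q$, select $c_j$ level-$(s-1)$ components whose targets each have share at least $\lambda h_{s-1}$. They exist by Lemma~\ref{lem:floor} if $s=1$, and by the induction hypothesis if $s>1$. They need not be the components that were just created. Let $S$ be the set of their agents and $Z$ the union of their targets. Then $x_Q(Z)\geq\lambda c_jh_{s-1}$, and $Z$ has at most $HqLb_{s-1}\leq b_s$ units.

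\emph{The free ride.} Let $Y_{\ell,a}$ denote the bundles of the new grid $G(s,j)$ in $Q$, and put $\mu_\ell=\min_a x_Q(Y_{\ell,a})$. Some cell attains all these minima at once, so $\sum_{\ell}\mu_\ell\geq p_j$. The first $j$ coordinates all range over $[q-1]$. We may therefore renumber them so that $\mu_j$ is the smallest of $\mu_1,\dots,\mu_j$. Then
\[
\sum_{\ell\neq j}\mu_\ell\geq\Bigl(1-\frac1j\Bigr)\sum_{\ell=1}^L\mu_\ell\geq\Bigl(1-\frac1q\Bigr)p_j .
\]

\emph{The true profile.} Extend $Z$ by fresh alternatives to a set $Y_{j,q}$ of $b_s$ units. No agent outside $S$ approves any alternative of this set. Place $h_{s-1}$ agents of $S$ in each of the $c_j$ cells $z\in[q-1]^{j-1}\times\{q\}\times[q]^{L-j}$, and give them the ballot $Y_{1,z_1}\cup\dots\cup Y_{L,z_L}$. Leave the other ballots of $Q$ unchanged, and call the result $\tilde P$.

In $\tilde P$, the coalition $S$ and the new grid together form a grid $G(s,j-1)$. Hence, $\tilde P$ and $P$ have the same number of components of each kind, and they are isomorphic. The isomorphism can be chosen to map any given agent of $S$ to the agent with payoff $p_{j-1}$ at $P$. Thus, every agent of $S$ has payoff at most $p_{j-1}+1$ at $\tilde P$. On the other hand, every $i\in S$ has
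\[
x_Q(\tilde P_i)\geq x_Q(Z)+\sum_{\ell\neq j}\mu_\ell\geq \lambda c_jh_{s-1}+\Bigl(1-\frac1q\Bigr)p_j .
\]
Applying \eqref{eq:gsp} to $(\tilde P,S,Q)$ and using $\alpha+1\leq 3$ proves \eqref{eq:step}.

It remains to solve the recursion. Since $c_j\geq (q-1)^q\geq 3q$ and $\lambda h_{s-1}\geq 1$, we have $3\leq\lambda c_jh_{s-1}/q$. Put $\rho_j=q\,p_j/n_{s,j}$. Dividing \eqref{eq:step} by $c_jh_{s-1}$ and using \eqref{eq:sizes}, we obtain
\[
\alpha\rho_{j-1}\geq\Bigl(1-\frac1q\Bigr)\lambda+\Bigl(1-\frac1q\Bigr)^2\rho_j,
\qquad\text{and so}\qquad \rho_{j-1}\geq\gamma(\lambda+\rho_j).
\]
As $\rho_L\geq 0$ and $L=2q$, it follows that $\rho_q\geq\lambda\sum_{t=1}^q\gamma^t$. In a grid $G(s,q)$, the $q-1$ cells $(a,\dots,a)$ with $a\in[q-1]$ have pairwise disjoint ballots. The target of the grid therefore has share at least
\[
(q-1)p_q=\Bigl(1-\frac1q\Bigr)\rho_q h_s\geq\theta\lambda h_s=\theta^sh_s/g . \qedhere
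\]
\end{proof}

To finish, take an admissible profile that contains a grid $G(s^*,q)$. This grid has $H$ agents and at most $qL$ bundles. Its target has share at most $qLCH$ by Lemma~\ref{lem:ceiling}, and at least $\theta^{s^*}H/g>qLCH$ by Lemma~\ref{lem:amplify}. This is a contradiction.

If $k\geq n$, then (F4) shows that the case $tw>k$ in Lemma~\ref{lem:floor} does not arise, and that every ballot we used has at most $k$ alternatives. The proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{Rules that need not be impartial}
We now allow indifferent agents to join a coalition. For deterministic rules, unanimity and strong group-strategyproofness imply Pareto-efficiency \citep[Lemma~4]{CLMP24}. The next theorem is therefore a quantitative version of the impossibility of \citet{CLMP24} for large elections. It also applies to randomized rules.

\begin{theorem}\label{thm:strong}
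Let $h\geq 2$ be an integer, and let $n\geq 3h^3$, $m\geq 6h^3k$ and $0\leq\beta\leq k/(6h^3)$. Every Pareto-efficient rule admits a manipulation in which no member of the coalition is worse off, some member has $\beta$-gain at least $h$, and the average $\beta$-gain of the coalition is at least $2-3/h$.
\end{theorem}

\begin{proof}
A \emph{party} consists of $h$ agents. All of them approve its \emph{main set} of $k$ alternatives, and all but one also approve its \emph{reserve} of $hk$ further alternatives. We consider profiles that consist of parties on disjoint sets of alternatives, together with agents who approve all of $A$.

At such a profile, a Pareto-efficient rule $R$ elects only alternatives from main sets. Indeed, a committee with any other alternative $a$ misses an element of every main set. If $a$ is in the reserve of a party, exchange it for a missing element of that party's main set. Otherwise, exchange it for a missing element of any main set. In both cases, some agent gains and none loses.

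Put $t=2h^2$. The bounds on $n$ and $m$ allow a profile $Q^0$ of this kind with $t+h$ numbered parties. Obtain $P^0$ from $Q^0$ as follows. The $h^2$ agents of the last $h$ parties approve all of $A$, and the reserve of party $1$ is replaced by the union of the main sets of these $h$ parties. Then $P^0$ is a profile of the same kind with $t$ parties. Apply the same uniformly random renaming of agents and alternatives to both profiles, and call the results $P$ and $Q$.

Any two parties of $Q^0$ are exchanged by an automorphism, and likewise for $P^0$. Averaged over the renaming, each main set therefore receives $k/(t+h)$ seats at $Q$, and each main set of $P$ receives $k/t$ seats at $P$.

Let $S$ be the set of agents whose ballots differ in $P$ and $Q$. It consists of $h^2$ agents who approve all of $A$ at $P$, and whose $\beta$-gain is $1$, and of $h-1$ agents of party $1$ with identical ballots. Let $u$ and $u'$ be the utilities of the latter agents before and after the manipulation $(P,S,Q)$. Then
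\[
\E[u'-hu]=\frac{(h+1)k}{t+h}-\frac{hk}{t}=\frac{k}{2(t+h)}\geq\frac{k}{6h^2}.
\]
Fix a renaming with $u'-hu\geq k/(6h^2)$. Then $u'>0$ and $u'+\beta\geq h(u+\beta)$, so these $h-1$ agents have $\beta$-gain at least $h$. The average over $S$ is at least
\[
\frac{h(h-1)+h^2}{h^2+h-1}\geq 2-\frac3h . \qedhere
\]
\end{proof}

Hence, no Pareto-efficient rule bounds the largest gain in such coalitions by a constant. By Theorem~\ref{thm:upper}(a), the best constant for their average gain is exactly $2$.

\section{Implications}
\label{sec:implications}
We now apply Theorem~\ref{thm:main} in several settings. Throughout, ``large elections'' means $n\geq K$ and $m\geq K\max\{n,k\}$, for the constant $K$ that the theorem provides.

\subsection{Lotteries and budget division}
Together with Theorem~\ref{thm:upper}, our impossibility identifies the exact threshold for both randomized and deterministic rules.

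\begin{corollary}\label{cor:threshold}
Fix $\alpha\in[1,2)$ and consider large elections.
\begin{enumerate}
\item[(a)] For every $k$, some anonymous, neutral and unanimous rule is $(2,0)$-GSP, and none is $(\alpha,0)$-GSP.
\item[(b)] For $k\geq 16n^4$, some deterministic, impartial and unanimous rule is $(2,k/n)$-GSP, and none is $(\alpha,k/n)$-GSP.
\end{enumerate}
\end{corollary}

Any unanimous rule becomes anonymous and neutral if it is applied after a uniformly random renaming of agents and alternatives. The lower bound in part (a) thus applies to every unanimous rule whose priorities and tie-breaking order are drawn by lot after the vote.

For $k=1$, a lottery can be read as a division of a budget among the alternatives \citep{BMS05}. In this model, \citet{ALV26} show that the Nash rule is optimal against single agents subject to fairness and efficiency properties. Corollary~\ref{cor:threshold}(a) shows that, against coalitions, it is optimal among all anonymous, neutral and unanimous rules. Giving up proportionality does not improve the worst-case guarantee.

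\subsection{Approximating social objectives}
Approximate mechanism design evaluates a rule by the maximum Hamming distance of the committee from the ballots, by the total distance, or by the total utility. Consider a profile in which all agents approve the same committee. The optimal distance is zero, so a finite ratio for either distance objective forces unanimity, as \citet{CLMP24} observed. A rule that guarantees a $1/\rho$ fraction of the optimal total utility is $(1/\rho)$-unanimous.

\begin{corollary}
Fix $\alpha\in[1,2)$ and $\rho\geq 1$. In large elections, let $R$ be an impartial $(\alpha,k/n)$-GSP rule, and suppose that $k\geq n$ or that $R$ treats clones equally. Then $R$ has an infinite approximation ratio for the maximum and the total Hamming distance, and a ratio worse than $\rho$ for the total utility.
\end{corollary}

\subsection{Participatory budgeting with feasible ballots}
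Suppose that all projects have the same cost and that the budget pays for exactly $k$ of them. A mechanism that always exhausts the budget is then a committee rule. \citet{CLMP24} ask whether their impossibility survives when every ballot must itself fit the budget. The last part of Theorem~\ref{thm:main} gives a positive answer for impartial mechanisms with $k\geq n$, even for randomized mechanisms and for approximate weak group-strategyproofness. It does not address mechanisms that are not impartial.

\begin{corollary}
Fix $\alpha\in[1,2)$. In large elections with equal project costs and $k\geq n$, no impartial, unanimous and budget-exhausting mechanism is $(\alpha,k/n)$-GSP, even if all ballots respect the budget.
\end{corollary}

\section{Discussion}
Neither impartiality nor $\varepsilon$-unanimity can be dropped from Theorem~\ref{thm:main}. The dictatorial rules of \citet{CKM10} are unanimous and weakly GSP, and a uniformly random committee is impartial and weakly GSP. Nor can impartiality be replaced by anonymity for all $k$. For $k=1$, minisum with a fixed tie-breaking order is weakly GSP, since agents who prefer another alternative to the winner can neither raise the score of the former nor lower that of the latter. We do not know whether anonymous unanimous rules that depend heavily on the names of the alternatives can go below $2$ when $k$ is large.

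Two quantitative questions also remain. Our constant $K$ is very large, and the best factor for small electorates is unknown. Finally, our deterministic upper bound is informative for all coalitions only when $k$ is large compared to $n$. It would be interesting to find the best guarantee of a deterministic rule when many agents elect a small committee.

\begin{thebibliography}{12}

\bibitem[Aziz et~al.(2018)]{ABBB18}
H.~Aziz, F.~Brandl, F.~Brandt, and M.~Brill.
On the tradeoff between efficiency and strategyproofness.
\emph{Games and Economic Behavior}, 110:1--18, 2018.

\bibitem[Aziz et~al.(2026)]{ALV26}
H.~Aziz, P.~Lederer, and J.~Vollen.
Approximate strategyproofness in approval-based budget division.
arXiv:2605.11736, 2026.

\bibitem[Bogomolnaia et~al.(2005)]{BMS05}
A.~Bogomolnaia, H.~Moulin, and R.~Stong.
Collective choice under dichotomous preferences.
\emph{Journal of Economic Theory}, 122:165--184, 2005.

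\bibitem[Caragiannis et~al.(2010)]{CKM10}
I.~Caragiannis, D.~Kalaitzis, and E.~Markakis.
Approximation algorithms and mechanism design for minimax approval voting.
In \emph{Proceedings of AAAI}, 2010.

\bibitem[Caragiannis et~al.(2024)]{CLMP24}
I.~Caragiannis, R.~LeGrand, E.~Markakis, and E.~Pountourakis.
An impossibility result for strongly group-strategyproof multi-winner approval-based voting.
arXiv:2402.08746, 2024.

\bibitem[Chen et~al.(2011)]{CDZ11}
N.~Chen, X.~Deng, and J.~Zhang.
How profitable are strategic behaviors in a market?
In \emph{Proceedings of ESA}, 2011.

\bibitem[Fain et~al.(2016)]{FGM16}
B.~Fain, A.~Goel, and K.~Munagala.
The core of the participatory budgeting problem.
In \emph{Proceedings of WINE}, 2016.

\bibitem[Huang et~al.(2025)]{HTYZ25}
H.~Huang, B.~Tao, M.~Yang, and S.~Zhou.
Incentive analysis of collusion in fair division.
arXiv:2510.01689, 2025.

\bibitem[Lackner and Skowron(2023)]{LS23}
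M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem[Peters(2018)]{P18}
D.~Peters.
Proportionality and strategyproofness in multiwinner elections.
In \emph{Proceedings of AAMAS}, 2018.

\bibitem[Peters and Skowron(2020)]{PS20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of EC}, 2020.

\bibitem[Sinay and Gonen(2026)]{SG26}
D.~Sinay and R.~Gonen.
Trading proportionality for strategic robustness in multi-winner approval voting.
arXiv:2607.24676, 2026.

\end{thebibliography}

\end{document}
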